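# Stalling Traffic via Autonomous Vehicles: A Sharp Capacity Law for a Forward-Sensing Single-Lane Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the stability of the traffic mean field game of Huang, Di, Du and Chen carries over to finitely many autonomous vehicles (AVs) on a single-lane ring. The cars keep that game's cost, sense density through the gaps ahead and behind with weights $\alpha$ and $1-\alpha$, and play an open-loop Nash equilibrium on a horizon $T$. For every $\alpha>1/2$, the supremum of the initial flow over all rings, initial positions and equilibria is asymptotic to $(2e(2\alpha-1)T)^{-1/2}$ as $T\to\infty$. The continuum model sustains the flow $1/4$ on every horizon. Moreover, the number of laps is bounded in terms of $\alpha$ and the mean density alone. For $\alpha=1/2$ the uniform flow survives, but it is linearly stable uniformly in the number of cars exactly up to $4/5$ of the jam density. In mixed traffic with $\alpha=1$, two AVs suffice to bound every car's travel distance independently of $T$.

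## I. Introduction

Autonomous vehicles (AVs) can act as controllers of the traffic around them. In the experiment [1], a single AV damped the stop-and-go waves of human vehicles (HVs) on a single-lane ring. For AVs with prescribed feedback laws, [2], [3] analyzed this effect and [4], [5] estimated the penetration rate that stability requires.

A second line of work lets each AV minimize its own cost and describes the traffic by a mean field game (MFG) [6], [7], [8]. Huang, Di, Du and Chen [9] showed, with computer assistance, that the uniform flow of their MFG is linearly stable at every density, uniformly in the horizon. Their simulations also indicated that more AVs make mixed traffic more stable. [10] extended that study, and [11] treated a related pedestrian model. The continuum analysis is offered in [9] as a scalable replacement for the analysis of individual cars.

For human driving, such a replacement is well founded. When density is read as the inverse gap to the car ahead, follow-the-leader models converge to the Aw-Rascle-Zhang (ARZ) model [12] and to the Lighthill-Whitham-Richards model [13]. [14] showed that the latter limit persists when drivers also watch further cars ahead and the car behind.

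Less is known for the game. [8] derived the MFG formally from cars that sense a kernel-smoothed density and need not keep their order. [15] approximated one-dimensional MFG planning problems by ordered particles that solve a joint variational problem. Non-cooperative car following was formulated in [16], and [17] showed that linear-quadratic games on directed chains behave differently from mean field games. We know of no analysis of the Nash equilibria for the cost of [9] when cars keep their order and sense their gaps.

This paper gives that analysis. Each car puts weight $\alpha$ on the inverse gap ahead and $1-\alpha$ on the inverse gap behind, so $\alpha=1$ is the usual follow-the-leader choice. Every $\alpha$ gives the same density in uniform traffic, but the equilibria differ sharply.

- For $\alpha>1/2$, road capacity is $(1+o(1))/\sqrt{2e(2\alpha-1)T}$ as $T\to\infty$, and travel distances are bounded independently of $T$. The upper bounds are nonlinear and hold for every equilibrium from every initial configuration.
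- The uniform flow of [9] is an equilibrium that is linearly stable, uniformly in the horizon and the number of cars, if and only if $\alpha=1/2$ and the density is at most $4/5$ of the jam density.
- For $\alpha\ne1/2$, no smooth cost of speed and density, strongly convex in speed, can both damp perturbations of an interior uniform flow in the MFG and keep the cars near that flow for long times.
- In mixed traffic with $\alpha=1$, one selfish AV keeps an initially uniform ring moving, while two or more bound the distance that any car travels.

The cause is an incentive that the MFG omits. With forward bias, a car that drops back once senses a lower density for the rest of the horizon. Every car has this incentive, although the gaps on a ring have a fixed sum. Our equilibria are open-loop, as in [8]. The results do not contradict the continuum statements of [9] or the kernel-based derivation of [8]. They limit what those statements imply for a single lane.

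Section II recalls the MFG and the human driver model, and Section III sets up the games. Section IV treats linear stability. Section V contains the capacity law and Section VI covers mixed traffic. The longer proofs are in the Appendix.

## II. Preliminaries

We choose units in which the free flow speed and the jam density equal one.

### A. Mean Field Game

The cost function of [9] is
$$f(u,\rho)=\tfrac12u^2-u+u\rho. \tag{1}$$
For a cost $f$, the MFG on a ring and a horizon $[0,T]$ is
$$\begin{aligned}
\text{(CE)}\quad&\rho_t+(\rho u)_x=0,\\
\text{(HJB)}\quad&V_t+uV_x+f(u,\rho)=0,\\
&u=\operatorname{argmin}_{0\le v\le1}\{vV_x+f(v,\rho)\},
\end{aligned}\tag{2}$$
with $\rho(\cdot,0)$ given and $V(\cdot,T)=0$. For the cost (1), each density $0<\bar\rho<1$ has a uniform flow with speed $\bar u=1-\bar\rho$. Its flow $\bar\rho\bar u$ does not depend on $T$ and equals $1/4$ at $\bar\rho=1/2$.

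### B. Follow-the-Leader Model

Consider $N\ge2$ cars on a ring of length $L$, where

- $x_n(t)$ are the positions, with $x_n<x_{n+1}$ and $x_{n+N}=x_n+L$;
- $u_n=\dot x_n$ are the speeds;
- $s_n=x_{n+1}-x_n$ are the headways, and $r_n=1/s_n$;
- $\bar\rho=N/L$ is the mean density.

Sums over $n$ run over one period, so $\sum_ns_n=L$.

The follow-the-leader form [12] of the ARZ model used in [9] is
$$u_n=w_n-h(r_n),\qquad \tau\dot w_n=1-r_n-u_n, \tag{3}$$
with relaxation time $\tau>0$. We assume that $h\in C^1(0,1)$ is nonnegative and nondecreasing, and that $h(r)\to\infty$ as $r\to1$. The hesitation function of [9] has these properties.

## III. Model Formulation

### A. Pure AV Traffic: Single-Lane Game

Fix $\alpha\in[0,1]$ and call $\gamma=2\alpha-1$ the *forward bias*. Car $n$ chooses a measurable speed $u_n:[0,T]\to[0,1]$. Its sensed density and its cost are
$$\rho_n=\alpha r_n+(1-\alpha)r_{n-1},\qquad J_n=\int_0^Tf(u_n,\rho_n)\,dt. \tag{4}$$
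The function $f$ is (1) unless stated otherwise.

**Definition 3.1.** Given the initial positions, a profile of speeds is *admissible* if all headways are positive on $[0,T]$. An admissible profile is an *equilibrium* if no car can lower its cost by a unilateral change that keeps the profile admissible.

At an equilibrium the headways are bounded away from zero. Hence $u_n+\varepsilon(v-u_n)$ is an admissible change for every control $v$ and small $\varepsilon>0$. Differentiating $J_n$ at $\varepsilon=0$ and using Fubini's theorem gives
$$\int_0^T\big(f_u(u_n,\rho_n)+p_n\big)(v-u_n)\,dt\ge0, \tag{5}$$
where
$$p_n(t)=\int_t^Tf_\rho(u_n,\rho_n)\big(\alpha r_n^2-(1-\alpha)r_{n-1}^2\big)\,dt'. \tag{6}$$

For the cost (1), set $q_n=1-\rho_n-p_n$ and $g(q)=\max\{\min\{q,1\},0\}$. Then (5) says that $u_n=g(q_n)$ almost everywhere. We may therefore take $u_n$ continuous, and then $q_n\in C^1$. Since $\dot r_n=-r_n^2(u_{n+1}-u_n)$, every equilibrium satisfies
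$$\begin{cases}
u_n=g(q_n),\\
\dot q_n=\alpha r_n^2u_{n+1}-(1-\alpha)r_{n-1}^2u_{n-1},\\
q_n(T)=1-\rho_n(T).
\end{cases}\tag{7}$$
For $\alpha=1/2$ and speeds in $(0,1)$, this is a centered difference scheme for the reduced MFG equation $u_t+uu_x=(\rho u)_x$ of [9].

**Proposition 3.1.** Let $\alpha\ge1/2$ and $0<\bar\rho<1$. If the cars start equally spaced, then
$$u_n(t)=u^*(t):=(1-\bar\rho)\,e^{-\gamma\bar\rho^2(T-t)}\quad\text{for all }n \tag{8}$$
is an equilibrium.

*Proof.* Let one car deviate by a displacement $z(t)$, with $z(0)=0$ and $|z|<1/\bar\rho$. Its sensed density is convex in $z$, hence at least $\bar\rho+\gamma\bar\rho^2z$. Its speed $u^*+\dot z$ is nonnegative. So its cost increases by at least
$$\int_0^T\Big[\tfrac12\dot z^2+(u^*-1+\bar\rho)\dot z+\gamma\bar\rho^2z(u^*+\dot z)\Big]dt.$$
Integrate the second term by parts, using $\dot u^*=\gamma\bar\rho^2u^*$ and $u^*(T)=1-\bar\rho$. The expression becomes $\frac12\int_0^T\dot z^2dt+\frac12\gamma\bar\rho^2z(T)^2\ge0$. ∎

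For $\alpha=1/2$, (8) is exactly the uniform flow of the MFG.

### B. Mixed Traffic: Game with Human Followers

In mixed traffic we take $\alpha=1$. A set $\mathcal A$ of $M\ge1$ cars are AVs. The other cars obey (3), with $0\le u_n(0)\le1$ and $r_n(0)<1$. An AV pays
$$J_n=\int_0^T\big[f(u_n,r_n)+\beta_nr_n\big]dt, \tag{9}$$
where $\beta_n=\beta\ge0$ if its leader is an HV, and $\beta_n=0$ otherwise. The last term is the single-lane version of the penalty on HV density in [9].

The players are the AVs. Definition 3.1 applies with the HV trajectories recomputed after each deviation, so AVs fully anticipate human reactions.

## IV. Pure AV Traffic: Linear Stability Analysis

Let $\alpha=1/2$, $0<\bar\rho<1$ and $\bar u=1-\bar\rho$. Write $x_n=n/\bar\rho+\bar ut+\xi_n$. To first order, the perturbations of $r_n$ and $u_n$ are $\tilde r_n=-\bar\rho^2(\xi_{n+1}-\xi_n)$ and $\tilde u_n=\dot\xi_n$. Linearizing (7) gives
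$$\begin{cases}
\ddot\xi_n=\tfrac12\bar\rho^2(\dot\xi_{n+1}-\dot\xi_{n-1})-\bar u\bar\rho^3(\xi_{n+1}-2\xi_n+\xi_{n-1}),\\
\dot\xi_n(T)=\tfrac12\bar\rho^2\big(\xi_{n+1}(T)-\xi_{n-1}(T)\big).
\end{cases}\tag{10}$$

**Definition 4.1.** The *gain* $\Gamma_N$ is the supremum of $\|\tilde r(t)\|/\|\tilde r(0)\|$ in the Euclidean norm, over $0\le t\le T<\infty$ and all solutions of (10) with $\tilde r(0)\neq0$. The gain $\Gamma_{\rm MFG}$ is defined in the same way from the $L^2$ norm of the density in the linearized MFG. The uniform flow is *scalably stable* if $\sup_N\Gamma_N<\infty$ at fixed $\bar\rho$.

**Theorem 4.1.** Problem (10) is uniquely solvable for every $\xi(0)$ and $T$, and $\|\tilde u(t)\|^2\le\max\{1,\bar u/\bar\rho\}\|\tilde r(t)\|^2$. Set $c=4(1-\bar\rho)/\bar\rho$.

(a) If $\bar\rho\le4/5$, then $\Gamma_N=\Gamma_{\rm MFG}=1$ for every $N$.

(b) If $\bar\rho>4/5$, then $\Gamma_{\rm MFG}=(1-c)^{-1/2}$ and every $\Gamma_N$ is finite. However,
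$$\Gamma_N\ge\sqrt{cN/\pi}\qquad\text{whenever }\cos^2(\pi/N)>c.$$

The proof is in Appendix A. Finiteness of $\Gamma_{\rm MFG}$ is the stability result of [9]. The growth in (b) comes from waves that span a bounded number of cars as $N\to\infty$, which the continuum model does not resolve.

For $\alpha\ne1/2$, the uniform flow does not solve (7), since it would give $\dot q_n=\gamma\bar\rho^2\bar u\ne0$. This yields the following classification.

**Corollary 4.2.** For $\alpha\in[0,1]$ and $0<\bar\rho<1$, the uniform flow $(\bar\rho,1-\bar\rho)$ is a scalably stable equilibrium if and only if $\alpha=1/2$ and $\bar\rho\le4/5$.

The failure for $\alpha\neq1/2$ is not special to the cost (1).

**Proposition 4.3.** Let $f\in C^2([0,1]\times(0,\infty))$ satisfy $f_{uu}>0$ and $f_u(\bar u,\bar\rho)=0$, where $0<\bar u<1$. Suppose that (2), linearized at $(\bar\rho,\bar u)$, has a solution on some horizon with $\|\tilde\rho(\cdot,T)\|_{L^2}<\|\tilde\rho(\cdot,0)\|_{L^2}$. If $\alpha\ne1/2$, there are $\eta,T_0>0$, independent of $N$, $L$ and $T$, with the following property. In no equilibrium of the game with cost $f$ does any car satisfy
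$$|u_n-\bar u|+|r_n-\bar\rho|+|r_{n-1}-\bar\rho|\le\eta \tag{11}$$
almost everywhere on a time interval longer than $T_0$.

This is also proved in Appendix A. It leaves open whether the cars could maintain a high flow by some other motion, such as taking turns through a large gap. The next section excludes this for the cost (1) and $\alpha>1/2$.

## V. Pure AV Traffic: Capacity Analysis

The flow on the ring is
$$Q(t)=\frac1L\sum_nu_n(t).$$

**Definition 5.1.** The *capacity* $\mathcal C_\alpha(T)$ is the supremum of $Q(0)$ over all $N\ge2$, all $L>0$, all initial positions and all equilibria on $[0,T]$.

**Theorem 5.1.** Let $1/2<\alpha\le1$. There is a constant $C_\alpha$, depending only on $\alpha$, such that every equilibrium satisfies
$$Q(t)\le\frac{1+C_\alpha(T-t)^{-1/8}}{\sqrt{2e\gamma\,(T-t)}}\qquad\text{for }0\le t\le T-1. \tag{12}$$
The exponent and the leading constant are optimal:
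$$\lim_{T\to\infty}\sqrt{2e\gamma T}\;\mathcal C_\alpha(T)=1. \tag{13}$$

The proof is in Appendix B. It rests on a monotone quantity: the kinetic energy of a car and its followers, averaged with geometric weights and corrected at the speed limit. When neighboring speeds agree, this energy grows at the relative rate $2\gamma/s_n^2$. It cannot exceed one, so a fast car needs a headway of order $\sqrt{T-t}$. The same monotonicity controls the speed differences between neighbors.

On a fixed ring, even the total distance is bounded.

**Theorem 5.2.** Let $1/2<\alpha\le1$. In every equilibrium and on every horizon, each car satisfies
$$x_n(T)-x_n(0)\le\Big(2+\frac3{\gamma\bar\rho}\Big)L. \tag{14}$$
The bound also holds, with $\gamma=a_0-a_{-1}$, for any sensed density $\rho_n=\sum_{j=-1}^{N-2}a_jr_{n+j}$ with $a_j\ge0$ and $a_0>a_{-1}$.

The proof is in Appendix C. The second statement shows that averaging over many gaps ahead does not remove the effect. Theorem 5.1 has two immediate consequences.

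**Corollary 5.3.** Let $1/2<\alpha\le1$.

(a) Let $N\to\infty$ with $\bar\rho$ and $T/L$ fixed. Along any sequence of equilibria, the mean speed $Q(t)/\bar\rho$ tends to zero uniformly for $t\le(1-\varepsilon)T$, for each $\varepsilon>0$.

(b) Suppose the cars replan every $\Delta\le T-1$ time units, each time adopting an equilibrium with horizon $T$ from their current positions. Then the flow never exceeds the right side of (12) evaluated at $t=\Delta$.

For scale, [9] uses a free flow speed of 30 m/s, a jam spacing of 7.5 m and a horizon of about 67 s. At $\bar\rho=0.4$, a car in the MFG's uniform flow covers 1200 m. In the equilibrium (8) it covers less than 29 m for $\alpha=1$, and less than 282 m for $\alpha=0.55$.

## VI. Mixed Traffic: Capacity Analysis

We now turn to the game of Section III-B.

**Theorem 6.1.** Let $\alpha=1$, $\beta\ge0$ and $2\le M\le N$. For every placement of the AVs, every initial state as in Section III-B and every $T$, an equilibrium exists. Every equilibrium has the following properties.

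(a) No car, autonomous or human, travels farther than $2L+3L^2/M$.

(b) If every $B$ consecutive cars include an AV, then
$$\frac1T\int_0^TQ(t)\,dt\le B\Big(\frac2{\sqrt T}+\frac1T\Big).$$

(c) If $\beta>0$, every AV whose leader is an HV stands still for $t<T-L^2/\beta$.

The proof is in Appendix D. The case $M=N$ gives existence for pure AV traffic with $\alpha=1$ from arbitrary initial positions.

The hypothesis $M\ge2$ cannot be dropped. Let $M=1$ and $\beta=0$, and start from a uniform flow $(\bar\rho,\bar u)$ with $\bar u=1-\bar\rho>0$. If the AV drives at speed $\bar u$, the flow stays uniform and the AV pays $-\bar u^2T/2$. Since $f\ge-u$, every control that does at least as well covers a distance of at least $\bar u^2T/2$.

A lone AV determines its own leader's motion through the HVs around the ring, so it bears the cost of slowing them. A second AV breaks this link.

## VII. Conclusion

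For the single-lane games studied here, the linear stability result of [9] holds uniformly in the number of cars exactly when sensing is symmetric and the density is at most $4/5$. Any forward bias reduces capacity to $(1+o(1))/\sqrt{2e\gamma T}$ and bounds the number of laps. With purely forward sensing, two selfish AVs already impose such a bound on mixed traffic.

We have not treated feedback equilibria, overtaking, or mixed traffic with $\alpha<1$. For $1/2\le\alpha<1$, existence of equilibria is proved only for equally spaced initial positions. It would be useful to know how much overtaking or cooperation restores a capacity independent of the horizon.

## Appendix

### A. Proofs of Theorem 4.1 and Proposition 4.3

**One Fourier mode.** For real $\mu,\nu$, consider
$$\ddot y=2i\mu\dot y+\nu y,\qquad\dot y(T)=2i\mu\,y(T). \tag{15}$$
Let $\lambda=\nu-\mu^2$, and let $S$ solve $S''=\lambda S$ with $S(0)=0$ and $S'(0)=1$. The solutions of (15) are
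$$y(t)=y(T)\,e^{-i\mu(T-t)}\big[S'(T-t)-i\mu S(T-t)\big].$$
Since $S'^2=1+\lambda S^2$,
$$\begin{aligned}
|y(t)|^2&=|y(T)|^2\big[1+\nu S(T-t)^2\big],\\
|\dot y(t)|^2&=|y(T)|^2\big[4\mu^2+\nu^2S(T-t)^2\big].
\end{aligned}\tag{16}$$

Suppose $\nu>0$. Then $y(0)$ determines a unique solution, and $|\dot y|^2\le\max\{4\mu^2,\nu\}|y|^2$. If $\lambda\ge0$, then $S$ is increasing. If $\lambda<0$, then $S^2$ oscillates between $0$ and $1/|\lambda|$, and the worst case is $T=\pi/\sqrt{|\lambda|}$, $t=T/2$. Thus
$$\sup_{0\le t\le T<\infty}\frac{|y(t)|^2}{|y(0)|^2}=
\begin{cases}1,&\mu^2\le\nu,\\ \mu^2/(\mu^2-\nu),&\mu^2>\nu.\end{cases}\tag{17}$$

**The MFG.** Take a cost as in Proposition 4.3, evaluate its derivatives at $(\bar u,\bar\rho)$, and put $D=\partial_t+\bar u\partial_x$. Near the uniform flow $V_x=-f_u(u,\rho)$. Differentiating (HJB) in $x$ and linearizing gives
$$D\tilde\rho+\bar\rho\tilde u_x=0,\qquad D(f_{uu}\tilde u+f_{u\rho}\tilde\rho)=f_\rho\tilde\rho_x,$$
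with $f_{uu}\tilde u+f_{u\rho}\tilde\rho=0$ at $t=T$. Therefore the mode $\tilde\rho=y(t)e^{ik(x-\bar ut)}$ solves (15) with
$$2\mu=k\bar\rho f_{u\rho}/f_{uu},\qquad\nu=k^2\bar\rho f_\rho/f_{uu}. \tag{18}$$
The zero mode is constant. For the cost (1) and $k\ne0$, we have $\nu>0$ and $\mu^2/\nu=1/c$. Now (17) and Parseval's identity give the stated values of $\Gamma_{\rm MFG}$.

**The $N$-car game.** The mode $\xi_n=y(t)e^{2in\phi}$, with $\phi=\pi k/N$ and $0\le k<N$, solves (15) with
$$\mu=\bar\rho^2\sin\phi\cos\phi,\qquad\nu=4\bar u\bar\rho^3\sin^2\phi.$$
The mode $k=0$ is a constant translation. For $k\neq0$ we have $\nu>0$ and $|\tilde r_n|^2=4\bar\rho^4\sin^2\phi\,|y|^2$. Unique solvability and the speed bound follow.

Moreover, $\mu^2/\nu=\cos^2\phi/c$. By (17), the squared gain of the mode is $1$ if $\cos^2\phi\le c$, and $\cos^2\phi/(\cos^2\phi-c)$ otherwise. The gain $\Gamma_N$ is the largest of these finitely many modal gains. Since $c\ge1$ exactly when $\bar\rho\le4/5$, this proves (a).

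If $c<1$, let $\phi_c\in(0,\pi/2)$ satisfy $\cos^2\phi_c=c$. When $\cos^2(\pi/N)>c$, some $k\ge1$ has $0<\phi_c-\pi k/N\le\pi/N$. As $\cos^2$ is 1-Lipschitz, this mode has $0<\cos^2\phi-c\le\pi/N$. Hence $\Gamma_N^2\ge cN/\pi$, proving (b). ∎

**Proof of Proposition 4.3.** If $f_\rho(\bar u,\bar\rho)\le0$, then (16) and (18) give $|y(0)|\le|y(T)|$ for every mode, contrary to the hypothesis. Thus $b:=|\gamma|\bar\rho^2f_\rho(\bar u,\bar\rho)>0$.

Choose $\eta$ so small that (11) implies $0<u_n<1$ and $|f_u(u_n,\rho_n)|\le1$, and that the integrand of (6) has the sign of $\gamma$ and modulus at least $b/2$. On an interval where (11) holds, (5) gives $p_n=-f_u(u_n,\rho_n)$ almost everywhere. So $|p_n|\le1$ there, while $p_n$ is monotone with slope of modulus at least $b/2$. The interval has length at most $T_0=4/b$. ∎

### B. Proof of Theorem 5.1

**Step 1: a monotone energy.** Let $\kappa=(1-\alpha)/\alpha\in[0,1)$, so that $\alpha(1-\kappa)=\gamma$. Define $\Phi(q)=2\int_0^qg$. Then $\Phi(q)=g(q)^2$ for $q\le1$, and $\Phi(q)>1$ for $q>1$. With the convention $0^0=1$, set
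$$E_n=(1-\kappa)\sum_{j\ge0}\kappa^j\Phi(q_{n-j}),\qquad F_n=r_n^2u_nu_{n+1}.$$
By (7), $\frac d{dt}\Phi(q_n)=2\alpha(F_n-\kappa F_{n-1})$. All sequences are periodic in $n$, so the series may be differentiated term by term. It telescopes to
$$\dot E_n=2\gamma\,r_n^2u_nu_{n+1}\ge0. \tag{19}$$
Since every $q_n(T)<1$, we have $0\le E_n\le1$ on $[0,T]$.

Put $v_n=\sqrt{E_n}$ and $W=\sum_nv_n\le N$. Jensen's inequality gives $v_n\ge(1-\kappa)\sum_{j\ge0}\kappa^ju_{n-j}$, hence
$$LQ(t)\le W(t). \tag{20}$$

We need two consequences of the recursion $E_n=(1-\kappa)\Phi(q_n)+\kappa E_{n-1}$. First,
$$u_n^2=\min\Big\{1,\frac{E_n-\kappa E_{n-1}}{1-\kappa}\Big\}.$$
The function $G_n=(E_n+E_{n-1})/(1-\kappa)$ is nonnegative and nondecreasing, and for $t'\le t''$,
$$|u_n(t'')-u_n(t')|^2\le|u_n(t'')^2-u_n(t')^2|\le G_n(t'')-G_n(t'). \tag{21}$$

Second, let $d=(v_{n-1}-u_n)_+$. If $q_n\le1$, then
$$v_n^2\le(1-\kappa)u_n^2+\kappa(u_n+d)^2\le(u_n+\sqrt\kappa\,d)^2.$$
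If $q_n>1$, then $v_n\le1=u_n$. Since $\dot s_{n-1}=u_n-u_{n-1}$, in both cases
$$(v_n-u_n)_+\le\sqrt\kappa\,\big[(v_{n-1}-u_{n-1})_++|\dot s_{n-1}|\big].$$
Iterating, and using $u_{n+1}\ge u_n-|\dot s_n|$, we obtain
$$\min\{u_n,u_{n+1}\}\ge v_n-\delta_n,\qquad\delta_n:=\sum_{j\ge0}\kappa^{j/2}|\dot s_{n-j}|. \tag{22}$$

**Step 2: speed requires headway.** Fix $[t_1,t_2]\subset[0,T]$ of length $\ell>0$, and let $\langle\cdot\rangle$ denote the average over this interval. Fix $n$ and suppose $v:=v_n(t_1)>0$. On the interval, define $\chi=u_nu_{n+1}/E_n$.

By (22) and $v_n\ge v$, we have $\chi\ge(1-\delta_n/v)_+^2$, and so $\chi^{1/3}\ge1-\delta_n/v$. By (19) and $E_n\le1$,
$$\langle\chi r_n^2\rangle=\frac1{2\gamma\ell}\log\frac{E_n(t_2)}{E_n(t_1)}\le\frac{\log(1/v)}{\gamma\ell}.$$
Apply Hölder's inequality to $\chi^{1/3}=(\chi r_n^2)^{1/3}s_n^{2/3}$, and use $z^{3/2}\ge1+\frac32(z-1)$ for $z\ge0$. This gives
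$$1-\frac{3\langle\delta_n\rangle}{2v}\le\langle\chi^{1/3}\rangle^{3/2}\le\langle s_n\rangle\sqrt{\frac{\log(1/v)}{\gamma\ell}}.$$
Multiply by $v$ and use $v^2\log(1/v)\le1/(2e)$:
$$v_n(t_1)\le\frac{\langle s_n\rangle}{\sqrt{2e\gamma\ell}}+\frac32\langle\delta_n\rangle.$$
This also holds when $v_n(t_1)=0$. Summing over $n$ yields
$$W(t_1)\le\frac L{\sqrt{2e\gamma\ell}}+\frac3{2(1-\sqrt\kappa)}\sum_n\langle|\dot s_n|\rangle. \tag{23}$$

**Step 3: neighboring speeds are close.** We use an elementary interpolation of Landau-Kolmogorov type. Divide $[t_1,t_2]$ into $m$ equal intervals $I$. If $\dot s_n$ has no zero on $I$, then $s_n$ is positive and monotone there, so $\int_Is_n\ge\frac12|I|^2\min_I|\dot s_n|$. This inequality is trivial if $\dot s_n$ has a zero. Hence
$$\max_I|\dot s_n|\le\frac2{|I|^2}\int_Is_n\,dt+\operatorname{osc}_Iu_n+\operatorname{osc}_Iu_{n+1}.$$
By (21) and the Cauchy-Schwarz inequality,
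$$\frac1m\sum_I\operatorname{osc}_Iu_n\le\sqrt{\frac{G_n(t_2)}m}\le\frac{v_n(t_2)+v_{n-1}(t_2)}{\sqrt{(1-\kappa)m}}.$$
Averaging over $I$ and summing over $n$ gives
$$\sum_n\langle|\dot s_n|\rangle\le\frac{2mL}\ell+\frac{4W(t_2)}{\sqrt{(1-\kappa)m}}.$$

Write $\omega(R)=W(T-R)/L$ and $K=6/\big((1-\sqrt\kappa)\sqrt{1-\kappa}\big)$. Substituting in (23), for all $0\le R'<R\le T$ and all integers $m\ge1$,
$$\omega(R)\le\frac1{\sqrt{2e\gamma(R-R')}}+\frac{Km}{R-R'}+\frac{K\,\omega(R')}{\sqrt m}. \tag{24}$$

**Step 4: absorption.** The last term is removed by a standard iteration, as in [18]. Take $R'=R/2$ and $m=\lceil16K^2\rceil$. For a constant $C$ depending only on $\alpha$,
$$\omega(R)\le C(R^{-1/2}+R^{-1})+\tfrac14\omega(R/2).$$
After $j$ iterations the remainder is at most $4^{-j}N/L$, which tends to zero. The other terms are dominated by a geometric series of ratio $1/2$. Thus $\omega(R)\le2C(R^{-1/2}+R^{-1})$, and in particular
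$$\omega(R)\le4CR^{-1/2}\qquad\text{for }1\le R\le T. \tag{25}$$
With (20), this proves (12) when $1\le T-t\le256$, for a large enough $C_\alpha$.

For $R\ge256$, apply (24) again with $R'=R^{7/8}\le R/2$ and $m=\lceil R^{3/8}\rceil$. Bound $\omega(R')$ by (25), and use $(1-z)^{-1/2}\le1+z$ for $0\le z\le1/2$. We obtain
$$\omega(R)\le\frac{1+R^{-1/8}}{\sqrt{2e\gamma R}}+4K(1+C)R^{-5/8}.$$
This completes the proof of (12).

**Step 5: sharpness.** For $2\gamma T>1$, take any $N\ge2$ and choose $L$ so that $\bar\rho=(2\gamma T)^{-1/2}$. The equilibrium (8) has
$$Q(0)=\bar\rho(1-\bar\rho)e^{-1/2}=\frac{1-(2\gamma T)^{-1/2}}{\sqrt{2e\gamma T}}.$$
Together with (12), this proves (13). ∎

### C. Proof of Theorem 5.2

Define $A_n=\int_0^Tu_nr_n^2\,dt$.

**Lemma C.1.** Suppose all cars have speeds in $[0,1]$ and positive headways. If $M\ge2$ of them satisfy $A_n\le A$, then no car travels farther than $2L+3AL^2/M$.

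*Proof.* Fix a car, and let $[t_1,t_2]$ be an interval in which it travels exactly $2L$. Because the order on the ring is preserved, every car travels at least $L$ in this interval. Leaders never reverse, so $s_n(t)\le s_n(t_2)+x_n(t_2)-x_n(t)$ there. Consequently,
$$\int_{t_1}^{t_2}u_nr_n^2\,dt\ge\psi(s_n(t_2)),\qquad\psi(s):=\int_0^L\frac{dz}{(s+z)^2}.$$
The function $\psi$ is convex and decreasing, and the $M$ selected headways have mean at most $L/M$. The mean of these $M$ integrals is therefore at least
$$\psi(L/M)=\frac{M^2}{L(M+1)}\ge\frac{2M}{3L}.$$
So there are at most $3AL/(2M)$ nonoverlapping such intervals. Cut the fixed car's journey into pieces of length $2L$ and a remainder shorter than $2L$ to conclude. ∎

It remains to show that $A_n\le1/\gamma$ for every $n$. Suppose car $n$ moves, and let $t_0=\inf\{t:u_n(t)>0\}$. Then $q_n(t_0)\ge0$, so
$$\alpha A_n-(1-\alpha)\int_{t_0}^Tu_nr_{n-1}^2\,dt=p_n(t_0)\le1-(1-\alpha)r_{n-1}(t_0).$$
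Since $u_nr_{n-1}^2=u_{n-1}r_{n-1}^2-\dot r_{n-1}$, the integral is at most $A_{n-1}+r_{n-1}(t_0)$. Hence
$$\alpha A_n\le1+(1-\alpha)A_{n-1}.$$
This also holds for a car that never moves. Choosing $n$ with $A_n$ maximal gives $\gamma\max_nA_n\le1$. Lemma C.1 with $M=N$ proves (14).

For general weights, $x_n$ enters $\rho_n$ only through $a_0r_n+a_{-1}r_{n-1}$, and $\rho_n\ge a_{-1}r_{n-1}$. Conditions (5), (6) and the argument above thus hold with $(\alpha,1-\alpha)$ replaced by $(a_0,a_{-1})$. ∎

### D. Proof of Theorem 6.1

**Human response.** Fix an HV and a leader's path with speed in $[0,1]$. While $r_n<1$, (3) is an ordinary differential equation that is locally Lipschitz in $(x_n,w_n)$. Almost everywhere,
$$\dot u_n=h'(r_n)r_n^2(u_{n+1}-u_n)+(1-r_n-u_n)/\tau.$$
Both terms relax $u_n$ toward values in $[0,1]$, so $u_n$ stays in $[0,1]$. It follows that $h(r_n)\le w_n\le w_n(0)+T/\tau$ and $s_n\le s_n(0)+T$. Thus $r_n$ stays in a compact subset of $(0,1)$ that does not depend on the leader's control. The solution exists on $[0,T]$, and by Gronwall's inequality it depends continuously on the leader's path in the uniform norm.

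Applying this successively, the path $Y$ of an AV's leader is a continuous function of the path of the next AV downstream. Since $M\ge2$, that AV is a different player. Hence an AV's own deviation leaves $Y$ unchanged.

**Existence.** Fix an AV $n$ and its leader's path $Y$. For a path $x<Y$ with speed in $[0,1]$, put $s=Y-x$. The identity $\dot x/s=\dot Y/s-\dot s/s$ turns (9) into
$$J(x;Y)=\int_0^T\Big[\tfrac12\dot x^2-\dot x+\frac{\dot Y+\beta_n}{Y-x}\Big]dt-\log\frac{s(T)}{s(0)}.$$
This is strictly convex in $x$, because $\dot Y+\beta_n\ge0$ and $x(0)$ is fixed.

The same identity gives $\int_0^t\dot x/s\ge\log(s(0)/s(t))$. By (9), $J\ge-T/2+\log(s(0)/s(t))$ for every $t$. Standing still costs at most $\beta T/s(0)$. So every path that does at least as well satisfies
$$s(t)\ge s(0)\exp\big(-T/2-\beta T/s(0)\big). \tag{26}$$

Under (26), the cost (9) is lower semicontinuous for uniform convergence of $(x,Y)$, since the speeds converge weakly in $L^2$ and $1/s$ converges uniformly. By the Arzelà-Ascoli theorem a best response exists. It is unique by strict convexity.

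Let $Y_k\to Y$ uniformly, and let $x$ be the limit of a subsequence of the best responses $x_k$. Then $x$ satisfies (26). Any competitor $z<Y$ satisfies $z<Y_k$ for large $k$, so along this subsequence
$$J(x;Y)\le\liminf J(x_k;Y_k)\le\lim J(z;Y_k)=J(z;Y).$$
Thus the best response is continuous in $Y$. The joint best response is a continuous self-map of the compact convex set of AV paths with the given initial positions and speeds in $[0,1]$. Schauder's theorem gives a fixed point. All its headways are positive, so it is an equilibrium.

**Bounds.** Consider any equilibrium. Small deviations are admissible by the continuity of the human response. The variation leading to (5) gives, for $n\in\mathcal A$,
$$u_n=g(q_n),\qquad q_n=1-r_n-\int_t^T(u_n+\beta_n)r_n^2\,dt'.$$
Then $\dot q_n=(u_{n+1}+\beta_n)r_n^2\ge0$, so $u_n$ is nondecreasing. Whenever $u_n(t)>0$,
$$\int_t^T(u_n+\beta_n)r_n^2\,dt'\le1. \tag{27}$$
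Letting $t$ decrease to the time at which the car starts moving gives $A_n\le1$. Lemma C.1 proves (a).

Let $\bar s_n$ be the average of $s_n$ over $[t,T]$. By (27), the monotonicity of $u_n$ and Jensen's inequality,
$$(u_n(t)+\beta_n)(T-t)\le\bar s_n^{\,2}\qquad\text{whenever }u_n(t)>0.$$
Since $\bar s_n\le L$, this proves (c). It also gives
$$\sum_{n\in\mathcal A}u_n(t)\le\sum_{n\in\mathcal A}\sqrt{u_n(t)}\le\frac L{\sqrt{T-t}}.$$
The AVs therefore travel at most $2L\sqrt T$ in total.

Group each AV $n$ with the HVs between it and the next AV $n'$ upstream. The group has at most $B$ cars, and each travels at most
$$x_n(T)-x_{n'}(0)=\big[x_n(T)-x_n(0)\big]+\big[x_n(0)-x_{n'}(0)\big].$$
The second brackets sum to $L$ over all groups. So all cars together travel at most $B(2L\sqrt T+L)$. Dividing by $LT$ proves (b). ∎
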